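\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoND}{\mathsf{PoND}}
\newcommand{\sq}{\mathrm{sq}}

\title{Equal Pay for Equal Work:\\ A Square-Root Law for Multi-Agent Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study multi-agent contracts with binary actions in which payments follow a \emph{pay scale}: every hired agent receives a share of the reward proportional to $\varphi(c)$, where $c$ is his effort cost and $\varphi$ is fixed in advance. Equal pay ($\varphi\equiv1$) is known to cost the principal a factor of $\Theta(\log n/\log\log n)$ with $n$ agents and submodular or XOS rewards. We ask which scale she should use instead, and the answer is $\varphi(c)=\sqrt c$.
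For submodular rewards, this scale keeps the entire optimal team and $3/4$ of the optimal utility. For XOS rewards, if the team may be changed, it loses a factor of at most $2$, and at most $\ln4+o(1)$ when the individual payments in the optimal contract tend to zero. In their respective settings, $3/4$ and $\ln 4$ cannot be improved by any rule that pays agents of equal cost equally.
Conversely, a scale has bounded loss, even for additive rewards, only if $\varphi(c)=\Theta(\sqrt c)$ as $c\to0$. We also determine the asymptotic worst-case loss of every other power scale for XOS rewards. In particular, a common hourly wage loses as much as equal pay.
\end{abstract}

\section{Introduction}

Contract theory studies how a principal can motivate work that she cannot observe \cite{holmstrom79,holmstrom82}. In its basic multi-agent model \cite{babaioff06,defk}, each agent decides whether to exert costly effort on a joint project, and the principal promises each of them a share of the reward if the project succeeds. In the optimal contract, the share of a hired agent is his cost divided by his marginal contribution. Two agents who work equally hard can therefore be paid very differently.

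Ding, Li and Sun \cite{dls} and Feldman et al.~\cite{equalpay} measured the cost of removing such differences. If all hired agents must be paid the same, the principal can lose a factor of $\Theta(\log n/\log\log n)$ with $n$ agents and submodular rewards. Ding et al.\ also showed that the loss becomes constant when the highest payment may exceed the lowest by a \emph{wage ratio} of $n^\delta$, for a fixed $\delta>0$. Such a ratio, however, again permits large gaps between agents who do the same amount of work.

One of the examples that motivate \cite{dls} is the standard hourly rate of a chain store. This rule does not equalize payments, since an employee who works twice as long earns twice as much. It is non-discriminatory in another sense: pay is determined by the amount of work, through a schedule that is the same for everyone. If work is measured by the effort cost $c$, then equal pay and the hourly rate are two of many possible \emph{pay scales}, namely $\varphi(c)=1$ and $\varphi(c)=c$.

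This raises the question of the present paper. \emph{If an organization must fix a pay scale before it knows its agents or its project, which scale should it choose?} We show that both familiar scales have unbounded loss, that their geometric mean $\sqrt c$ has a small constant loss, and that it is essentially the only scale whose loss is bounded.

\subsection{Contribution}

Under a scale $\varphi$, the principal chooses a team and a single rate $w$, and pays $w\varphi(c_i)$ to each member $i$. The price of non-discrimination of the scale, $\PoND_\varphi$, is the worst-case ratio between her optimal utility without and with this restriction. Table~\ref{tab} collects our bounds.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Scale & Setting & Upper & Lower & Reference\\
\hline
$\sqrt c$ & submodular, team kept & $4/3$ & $4/3\,^*$ & Thm.~\ref{thm:sub}\\
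$\sqrt c$ & submodular & $4/3$ & $1.22$ & Rem.~\ref{rem:sub}\\
$\sqrt c$ & XOS, payments $\to0$ & $\ln4$ & $\ln4\,^*$ & Thm.~\ref{thm:xos}\\
$\sqrt c$ & XOS & $2$ & $\ln4\,^*$ & Thm.~\ref{thm:xos}\\
\hline
not $\Theta(\sqrt c)$ & additive or XOS & \multicolumn{2}{c|}{unbounded} & Thm.~\ref{thm:char}\\
$c^\theta$, $\theta\in[0,1]\setminus\{\frac12\}$ & additive or XOS & \multicolumn{2}{c|}{$\sim|1-2\theta|\frac{\ln n}{\ln\ln n}$} & Thm.~\ref{thm:power}\\
$c^\theta$, $\theta\notin[0,1]$ & additive or XOS & \multicolumn{2}{c|}{$n$} & Thm.~\ref{thm:power}\\
\hline
\end{tabular}
\caption{Bounds on the price of non-discrimination of pay scales. Starred bounds hold for every rule that pays hired agents of equal cost equally, even if the rule is tailored to the instance.}
\label{tab}
\end{table}

The known guarantees for equal pay may dismiss most of the optimal team. For submodular rewards, the square-root scale needs no layoffs. Nobody's payment falls, and the success probability and social welfare are unchanged.

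\medskip
\noindent\textbf{Main Result 1:} For submodular rewards, the scale $\sqrt c$ keeps the optimal team and at least $3/4$ of the optimal utility. No rule that keeps the team and pays equal costs equally guarantees more. Every scale with the same guarantee is exactly proportional to $\sqrt c$ on $(0,\frac1{400}]$.
\medskip

The same argument gives a bound that is independent of $n$ for the wage-ratio model of \cite{dls}. If the reward is submodular and costs differ by a factor of at most $\kappa<4\beta^2$, then a wage ratio of $\beta$ keeps the optimal team and a $1-\frac{\kappa}{4\beta^2}$ fraction of the optimal utility. This is tight for contracts that keep the team (Corollary~\ref{cor:ratio}). For instance, $\beta=3$ and $\kappa=4$ give $8/9$, however large the team is.

We then turn to the larger class of XOS rewards, and let the principal choose a new team.

\medskip
\noindent\textbf{Main Result 2:} For XOS rewards, the price of $\sqrt c$ is at most $2$. It is at most $2\ln\frac{2}{1-\epsilon}$ if no payment in the optimal contract exceeds $\epsilon$. The limit $\ln4\approx1.386$ as $\epsilon\to0$ is optimal among all rules that pay equal costs equally.
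\medskip

Thus, in both of these tight cases, a scale fixed once and for all is as good in the worst case as a schedule designed for the instance. Our last result describes the other scales.

\medskip
\noindent\textbf{Main Result 3:} For additive, submodular and XOS rewards alike,
\begin{itemize}
\item a scale has bounded price if and only if $\varphi(c)=\Theta(\sqrt c)$ as $c\to0$;
\item for $\theta\in[0,1]\setminus\{\frac12\}$, the price of $c^\theta$ is $(|1-2\theta|+o(1))\frac{\ln n}{\ln\ln n}$;
\item for $\theta\notin[0,1]$, the price of $c^\theta$ is exactly $n$.
\end{itemize}

The characterization assumes neither monotonicity nor continuity of $\varphi$, and it remains true if payments may deviate from the scale by any constant factor.

\subsection{Related Work}

\paragraph{Multi-agent contracts.}
We use the model of D\"utting, Ezra, Feldman and Kesselheim \cite{defk}, which builds on \cite{babaioff06}. Square roots of costs are central to their approximation algorithms. They prove that an optimal team satisfies $\sum_{i\in S^*}\sqrt{c_i}\le\sqrt{f(S^*)}$, and they select agents by a demand query at prices proportional to $\sqrt{c_i}$. We use both ideas. Although they do not study pay scales, a large constant bound on the price of $\sqrt c$ is implicit in their analysis. Our contributions are the sharp constants, the guarantee without layoffs, and the proof that the square root is necessary. Shares proportional to square roots also appear in Zuo \cite{zuo}, where they maximize a potential among budget-balanced contracts with continuous effort. D\"utting et al.~\cite{transparency} obtain a tight factor of $4/3$ for a different problem, the loss from disclosing an unknown state. Their constant, like ours, comes from $t(1-t)\le\frac14$.

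\paragraph{Equal-pay contracts.}
The closest works are \cite{dls} and \cite{equalpay}. For submodular rewards, Ding et al.~\cite{dls} place the price of equal pay between $\Omega(\log n/\log\log n)$ and $O(\log n)$. They also bound the price of the wage ratio $n^\delta$ by $\lceil1/\delta\rceil+1$ for large $n$. Feldman et al.~\cite{equalpay} prove the tight order $\Theta(\log n/\log\log n)$ for XOS rewards, even with combinatorial actions, and an $\Omega(\sqrt n)$ lower bound for subadditive rewards. These results concern the scale $\varphi\equiv1$. Section~\ref{sec:other} adapts two of their techniques: cutting a team into groups, and building hard instances from groups of equal value.

\paragraph{Other notions of fairness.}
Chen, Castiglioni and Li \cite{fairteam} study contracts in which no member gains by swapping shares with another. One of their algorithms repeatedly deletes the agent with the worst ratio of price to marginal contribution, and we use a deletion sequence of this kind in Lemma~\ref{lem:ln4}. Brustle et al.~\cite{anonymous} study anonymous contracts when individual outcomes are observable. In economics, Winter \cite{winter} shows that optimal incentives can require treating identical agents differently, and Gentile Passaro et al.~\cite{similar} analyze laws on equal pay for similar work in competitive labor markets.

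\section{Preliminaries}

\paragraph{Multi-agent hidden-action setting.}
There is a set $N$ of $n$ agents. Agent $i$ either shirks at no cost or exerts effort at cost $c_i\in(0,1]$. If the agents in $S$ exert effort, the project yields reward $1$ with probability $f(S)$, and $0$ otherwise. The function $f:2^N\to[0,1]$ is monotone with $f(\emptyset)=0$. For $i\in S$, write $m_i(S):=f(S)-f(S\setminus\{i\})$.

The function $f$ is \emph{submodular} if $m_i(S)\ge m_i(T)$ whenever $i\in S\subseteq T$. It is \emph{XOS} if it is a maximum of nonnegative additive functions. Submodular functions are XOS, and XOS functions are subadditive \cite{lln}. If $f$ is XOS, then
\begin{equation}\label{eq:marg}
\sum_{i\in S}m_i(S)\le f(S),
\end{equation}
because $m_i(S)$ is at most the weight of $i$ in an additive function that attains the maximum at $S$.

\paragraph{Optimal contract design.}
A contract with \emph{team} $S$ pays $\alpha_i\ge0$ to agent $i$ upon success, pays nothing outside $S$, and makes effort by exactly $S$ a pure Nash equilibrium. As costs are positive, the equilibrium condition is $\alpha_im_i(S)\ge c_i$ for all $i\in S$. The principal's utility is $(1-\sum_i\alpha_i)f(S)$. Her best utility with team $S$ is therefore
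\[
g(S):=\Big(1-\sum_{i\in S}\frac{c_i}{m_i(S)}\Big)f(S),
\]
which is read as $-\infty$ if some $m_i(S)=0$. Let $\OPT:=\max_Sg(S)$, and call a maximizer $S^*$ an \emph{optimal team}. We consider only instances with $\OPT>0$.

Throughout, $x_i:=\sqrt{c_i}$ and $x(S):=\sum_{i\in S}x_i$. By Cauchy--Schwarz, $x(S)^2\le\big(\sum_{i\in S}c_i/m_i(S)\big)\big(\sum_{i\in S}m_i(S)\big)$ when the marginals are positive. As in \cite{defk}, this and \eqref{eq:marg} give, for XOS $f$,
\begin{equation}\label{eq:psi}
g(S)\le\Psi(S):=f(S)-x(S)^2 .
\end{equation}

\paragraph{Pay scales.}
A contract gives \emph{equal pay for equal work} if $\alpha_i=\alpha_j$ for all team members with $c_i=c_j$. A \emph{pay scale} is any function $\varphi:(0,1]\to(0,\infty)$. A \emph{$\varphi$-contract} pays $\alpha_i=w\varphi(c_i)$ to every team member, for a common rate $w$. Every such contract gives equal pay for equal work. As in \cite{dls,equalpay}, the restriction applies only to hired agents.

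More generally, for $\beta\ge1$, a \emph{$(\varphi,\beta)$-contract} is one in which the rates $\alpha_i/\varphi(c_i)$ of the members differ by a factor of at most $\beta$. For $\varphi\equiv1$, these are the $\beta$-non-discriminatory ($\beta$-ND) contracts of \cite{dls}. Let $\OPT_{\varphi,\beta}$ be the best utility of a $(\varphi,\beta)$-contract and $\OPT_\varphi:=\OPT_{\varphi,1}$. For $\varphi(c)=\sqrt c$ we write $\OPT_\sq$. Hiring one agent is allowed under every scale, so
\begin{equation}\label{eq:single}
f(\{i\})-c_i\le\OPT_\varphi\qquad\text{for all }i\in N.
\end{equation}
To compare a scale with the square root, let $\psi(c):=\varphi(c)/\sqrt c$. The \emph{distortion} of a set $S$ of agents is $\max_{i,j\in S}\psi(c_i)/\psi(c_j)$.

\paragraph{The price of non-discrimination.}
The scale is fixed first, while the team and the rate may depend on the instance.

\begin{definition}
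For a class of reward functions, the price of non-discrimination of a scale $\varphi$ is
\[
\PoND_\varphi(n):=\sup\frac{\OPT}{\OPT_\varphi},
\]
where the supremum is over instances in the class with at most $n$ agents.
\end{definition}

\section{Constant-Factor PoND without Layoffs}\label{sec:sub}

In this section, the principal must move her optimal team onto a pay scale without dismissing anyone.

\begin{theorem}\label{thm:sub}
Let $\varphi$ be a pay scale and $\beta\ge1$.
\begin{enumerate}
\item[(a)] Suppose $f$ is submodular and an optimal team $S^*$ has distortion $r<2\beta$. Then some $(\varphi,\beta)$-contract with team $S^*$ has utility at least $\big(1-\frac{r^2}{4\beta^2}\big)\OPT$. In particular, the scale $\sqrt c$ with $\beta=1$ achieves $\frac34\OPT$.
\item[(b)] For every $\epsilon>0$, there is an additive instance in which every contract that has an optimal team and gives equal pay for equal work has utility at most $(\frac34+\epsilon)\OPT$.
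\item[(c)] If $\varphi$ is not proportional to $\sqrt c$ on $(0,\frac1{400}]$, there is an additive instance in which every $\varphi$-contract with an optimal team has utility less than $\frac34\OPT$.
\end{enumerate}
\end{theorem}

To see why a square root should appear, take an additive instance and replace an agent of value $v$ and cost $c$ by $k$ agents of value $v/k$ and cost $c/k^2$. The total value and the total required payment stay the same. A scale pays the same total before and after this change if $k\varphi(c/k^2)=\varphi(c)$, and $\sqrt c$ is the only power with this property.

The difficulty in part (a) is that a single member sets the rate, and all the others must be raised to it. We use the fact that the principal chose to hire this member. This limits the rate he can require, and the limit is strong enough to pay for all the raises.

\begin{lemma}\label{lem:keep}
Let $f$ be submodular. Suppose $S$ has distortion $r$, $g(S)>0$, and $g(S)\ge g(S\setminus\{j\})$ for all $j\in S$. Then some $(\varphi,\beta)$-contract with team $S$ has utility at least $\big(1-\frac{r^2}{4\beta^2}\big)g(S)$.
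\end{lemma}

\begin{proof}
Write $F=f(S)$, $m_i=m_i(S)$, $a_i=c_i/m_i$ and $P=\sum_{i\in S}a_i$. Let $j\in S$ maximize $a_j/\varphi(c_j)$, and let $w$ be this maximum. Pay each $i\in S$
\[
\alpha_i=\max\{a_i,\ w\varphi(c_i)/\beta\}.
\]
All rates lie in $[w/\beta,w]$, so this is a $(\varphi,\beta)$-contract with team $S$. Moreover, $\alpha_j=a_j$.

Put $q=x_j/m_j$, so that $a_j=qx_j=q^2m_j$. By submodularity, removing $j$ does not increase the payment required by any other member. Hence
\[
F(1-P)=g(S)\ge g(S\setminus\{j\})\ge(F-m_j)(1-P+a_j).
\]
This rearranges to $(F-m_j)a_j\le m_j(1-P)$, that is,
\begin{equation}\label{eq:stable}
q^2(F-m_j)\le1-P.
\end{equation}

For $i\ne j$, we have $w\varphi(c_i)=qx_i\psi(c_i)/\psi(c_j)\le rqx_i$. By the AM--GM inequality,
\[
\frac{rqx_i}{\beta}\le\frac{x_i^2}{m_i}+\frac{r^2q^2m_i}{4\beta^2},
\qquad\text{so}\qquad
\alpha_i\le a_i+\frac{r^2}{4\beta^2}q^2m_i .
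\]
Summing over $i\neq j$ and applying \eqref{eq:marg} and then \eqref{eq:stable}, we get
\[
\sum_{i\in S}\alpha_i\le P+\frac{r^2}{4\beta^2}q^2(F-m_j)\le P+\frac{r^2}{4\beta^2}(1-P).
\]
The principal's utility is thus at least $\big(1-\frac{r^2}{4\beta^2}\big)(1-P)F$.
\end{proof}

For the lower bounds, we construct instances in which the agent who sets the rate is only just worth hiring.

\begin{lemma}\label{lem:keeplb}
Fix $\varphi$, $\beta\geq 1$, $t\in(0,1)$ and $\epsilon>0$. Let $0<c,c'\le(t(1-t)/5)^2$ and $\rho=\psi(c)/\psi(c')$. There is an additive instance with costs in $\{c,c'\}$ whose unique optimal team is $N$, and in which every $(\varphi,\beta)$-contract with team $N$ has utility at most
\[
\big(1+t^2-t\rho/\beta+\epsilon\big)\OPT.
\]
\end{lemma}

\begin{proof}
Let $y=\sqrt{c'}$, $k=\big\lceil\frac{y}{(1-t)\sqrt c}\big\rceil$ and $X=k\sqrt c$. Then $y\le(1-t)X$ and $X\le\frac{y}{1-t}+\sqrt c\le\frac{2t}5$. Let $p$ be slightly larger than
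\[
p_0:=y+(t+1/t)X.
\]
The instance has one agent $b$ of cost $c'$ and value $py$, and $k$ agents of cost $c$ and value $p\sqrt c/t$. They require payments $y/p$ and $t\sqrt c/p$, respectively. Since $p_0(y+X/t)\le6X^2/t^2\le\frac{24}{25}$, we have $f(N)\le1$ for $p$ close to $p_0$.

Consider a team containing $z/\sqrt c$ of the $k$ agents, where $0\le z\le X$. Its utility is $G_1(z)=(y+z/t)(p-y-tz)$ if it contains $b$, and $G_0(z)=(z/t)(p-tz)$ otherwise. Both functions are concave, and
\[
G_1'(X)>X/t^2-X-ty>0,\qquad G_0'(X)=(p-2tX)/t>0.
\]
So both are strictly increasing on $[0,X]$. As $G_1(X)-G_0(X)=y(p-p_0)>0$, the unique optimal team is $N$.

A $(\varphi,\beta)$-contract with team $N$ pays $b$ at least $y/p$. It therefore pays every other agent at least $\frac yp\cdot\frac{\varphi(c)}{\beta\varphi(c')}=\frac{\rho\sqrt c}{\beta p}$. Its utility divided by $\OPT$ is at most
\[
\frac{p-y-\rho X/\beta}{p-y-tX},
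\]
which tends to $1+t^2-t\rho/\beta$ as $p\downarrow p_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Part (a) is Lemma~\ref{lem:keep} with $S=S^*$. For the other parts, apply Lemma~\ref{lem:keeplb} with $t=\frac12$ and $\beta=1$. This gives the bound $\frac54-\frac\rho2+\epsilon$ for any $c,c'\le\frac1{400}$. For (b), take $c=c'$. Then $\rho=1$, and every contract giving equal pay for equal work is a $\varphi$-contract. For (c), take $c,c'$ with $\rho>1$, and $\epsilon<(\rho-1)/2$.
\end{proof}

Applied to the constant scale, the two lemmas determine what a wage ratio costs when there are no layoffs.

\begin{corollary}\label{cor:ratio}
Let $\beta\geq 1$ and $1\le\kappa<4\beta^2$. If $f$ is submodular and the costs in an optimal team differ by a factor of at most $\kappa$, then some $\beta$-ND contract with that team has utility at least $\big(1-\frac\kappa{4\beta^2}\big)\OPT$. For contracts that keep an optimal team, this fraction is best possible for all such $\kappa$ and $\beta$, even for additive $f$.
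\end{corollary}

\begin{proof}
For $\varphi\equiv1$, the distortion is at most $\sqrt\kappa$. For tightness, use Lemma~\ref{lem:keeplb} with $t=\sqrt\kappa/(2\beta)$, a sufficiently small $c$, and $c'=\kappa c$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:keep} does not need an optimal team. Starting from any team with $g>0$, delete one agent at a time while this increases $g$. This takes polynomially many value queries. Hence every approximation algorithm for submodular rewards can be made to output a square-root contract, at an additional factor of $4/3$.
\end{remark}

\begin{remark}\label{rem:sub}
Allowing layoffs cannot improve the guarantee of $\sqrt c$ by much. Take two additive agents with values $\frac{17}{64},\frac{61}{100}$ and costs $\frac1{64},\frac{36}{100}$. Each alone yields utility $\frac14$. Together they yield more than $0.307$ without constraints, and less than $0.2513$ on the square-root scale. The ratio exceeds $1.22$.
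\end{remark}

\section{Tight Results for XOS Rewards with Small Payments}\label{sec:xos}

For XOS rewards, removing an agent can reduce the marginal contributions of the others, so the proof of \eqref{eq:stable} no longer applies. We now allow the principal to choose a smaller team.

\begin{theorem}\label{thm:xos}
For XOS rewards, the following hold.
\begin{enumerate}
\item[(a)] $\OPT\le2\,\OPT_\sq$.
\item[(b)] If an optimal contract pays every agent at most $\epsilon<1$, then $\OPT\le2\ln\big(\frac2{1-\epsilon}\big)\OPT_\sq$.
\item[(c)] There are instances with $n$ agents of identical cost, in which the optimal contract pays every agent $O(1/n)$, and every contract giving equal pay for equal work has utility at most $\OPT/(\ln4-o(1))$.
\end{enumerate}
\end{theorem}

For part (a), we select a demand set at prices proportional to $x_i$, as in \cite{defk}, but only among the members of the optimal team.

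\begin{lemma}\label{lem:two}
If $f$ is XOS, then $\OPT\le2\,\OPT_\sq$.
\end{lemma}

\begin{proof}
Let $p=\sqrt{f(S^*)}$ and $X=x(S^*)$. By \eqref{eq:psi}, $0<\OPT\le p^2-X^2$, so $X<p$. Let $S$ maximize $f(S)-p\,x(S)$ over subsets of $S^*$, and put $y=x(S)\le X$. Then $m_i(S)\ge px_i$ for all $i\in S$, so the payments $x_i/p$ form a square-root contract with team $S$. Comparing $S$ with $S^*$ gives $f(S)\ge p(p-X+y)$. Therefore
\[
\OPT_\sq\ge(p-X+y)(p-y)=p(p-X)+y(X-y)\ge\frac{p^2-X^2}2\geq\frac{\OPT}{2}.\qedhere
\]
\end{proof}

For part (b), we use a whole sequence of teams. If none of them is good on the square-root scale, then each contains a member whose removal loses little reward. Summing these losses shows that $x(S^*)$ is large, and then \eqref{eq:psi} shows that $\OPT$ is small.

\begin{lemma}\label{lem:ln4}
If $f$ is XOS and $c_i\le\epsilon\,m_i(S^*)$ for all $i\in S^*$, where $\epsilon<1$, then $\OPT\le2\ln\big(\frac2{1-\epsilon}\big)\OPT_\sq$.
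\end{lemma}

\begin{proof}
Let $U=\OPT_\sq$, which is positive by Lemma~\ref{lem:two}. Let $\ell=|S^*|$ and $S_\ell=S^*$. For $k=\ell,\dots,1$, choose $i_k\in S_k$ minimizing $m_i(S_k)/x_i$, and set $S_{k-1}=S_k\setminus\{i_k\}$. Write $F_k=f(S_k)$ and $\Delta_k=F_k-F_{k-1}$. Define
\[
H(y)=\int_0^y\max\{0,\,1-U/u\}\,du .
\]
We claim that
\begin{equation}\label{eq:step}
H(F_k)-H(F_{k-1})\le x_{i_k}\,x(S_k).
\end{equation}
This is clear if $\Delta_k=0$. Otherwise, by the choice of $i_k$, the rate $x_{i_k}/\Delta_k$ incentivizes every member of $S_k$. Hence $F_k\big(1-x_{i_k}x(S_k)/\Delta_k\big)\le U$, or equivalently
\[
\Delta_k(1-U/F_k)\le x_{i_k}x(S_k).
\]
Since the integrand of $H$ is nondecreasing, \eqref{eq:step} follows.

Let $F=f(S^*)$. By the hypothesis and \eqref{eq:marg}, $\sum_{i\in S^*}c_i\le\epsilon F$. Summing \eqref{eq:step} over $k$ gives
\[
2H(F)\le x(S^*)^2+\sum_{i\in S^*}c_i\le x(S^*)^2+\epsilon F.
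\]
As $F\ge\OPT\ge U$, we have $H(F)=F-U-U\ln(F/U)$. By \eqref{eq:psi},
\[
\OPT\le F-x(S^*)^2\le2U+2U\ln(F/U)-(1-\epsilon)F.
\]
The right side is concave in $F$. It is maximized at $F=2U/(1-\epsilon)$, where it equals $2U\ln\frac2{1-\epsilon}$.
\end{proof}

For part (c), we construct a reward function that makes every inequality \eqref{eq:step} almost tight. It depends only on the size of the team, except on teams that miss a single agent. The proof is in Appendix~\ref{app:xos}.

\begin{remark}\label{rem:subadd}
No constant bound holds for subadditive rewards. There, equal pay for equal work can lose a factor of $\Omega(\sqrt n)$, whatever the scale. For equal pay this bound is due to \cite{equalpay}. Appendix~\ref{app:xos} gives a short example with identical costs, which covers all scales.
\end{remark}

\section{Unbounded PoND for Other Scales}\label{sec:other}

We now show that the square root is necessary for a bounded price, even when the principal may choose any team.

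\begin{theorem}\label{thm:char}
For every pay scale $\varphi$ and every constant $\beta\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\OPT/\OPT_{\varphi,\beta}$ is bounded over all XOS instances.
\item[(ii)] $\OPT/\OPT_{\varphi,\beta}$ is bounded over all additive instances.
\item[(iii)] $\varphi(c)=\Theta(\sqrt c)$ as $c\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:power}
Let $\varphi(c)=c^\theta$ for a fixed $\theta\ne\frac12$. For each of the classes of additive, submodular and XOS rewards,
\[
\PoND_\varphi(n)=
\begin{cases}
\big(|1-2\theta|+o(1)\big)\dfrac{\ln n}{\ln\ln n}&\text{if }\theta\in[0,1],\\[2mm]
n&\text{if }\theta\notin[0,1].
\end{cases}
\]
\end{theorem}

Both theorems follow from the next three lemmas. The lower bound uses groups that have the same value and require about the same total payment, but have very different values of $\psi$. A rate that suffices for one group greatly overpays all later groups.

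\begin{lemma}\label{lem:lb}
Let $k\ge2$, $\Lambda\ge25k$ and $\beta\ge1$. Suppose $d_1,\dots,d_k\in(0,\frac1{k\Lambda}]$ satisfy $\psi(d_{l+1})\ge\beta\Lambda\,\psi(d_l)$ for all $l<k$, and let $z=\max_l\sqrt{d_l}$. There is an additive instance with $\sum_l\lceil z/\sqrt{d_l}\rceil$ agents and costs in $\{d_1,\dots,d_k\}$ such that
\[
\frac{\OPT}{\OPT_{\varphi,\beta}}\ge k\big(1-5\sqrt{k/\Lambda}\big).
\]
\end{lemma}

\begin{proof}
Let $\delta=\sqrt{k/\Lambda}$ and $V=kz^2/\delta$. Group $l$ has $n_l=\lceil z/\sqrt{d_l}\rceil$ agents, each of cost $d_l$ and value $V/n_l$. Then $z\le n_l\sqrt{d_l}\le2z$ and $f(N)=kV\le\delta\le1$. Group $l$ requires a total payment of $n_l^2d_l/V\le4\delta/k$, so $\OPT\ge kV(1-4\delta)$.

Take a $(\varphi,\beta)$-contract with positive utility, and let $l$ be the first group that its team meets. A member from group $l$ has rate at least $\frac{n_ld_l}{V\varphi(d_l)}\ge\frac z{V\psi(d_l)}$. Hence a member $i$ from a group $l'>l$ is paid at least
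\[
\frac{z\,\varphi(d_{l'})}{\beta V\psi(d_l)}\ge\frac{\Lambda z\sqrt{d_{l'}}}V\ge\frac{\Lambda z^2}{Vn_{l'}}=\frac1{\delta n_{l'}}=\frac{f(\{i\})}{\delta V}.
\]
The payments sum to less than $1$, so these members contribute at most $\delta V$ in total. Thus $\OPT_{\varphi,\beta}\le(1+\delta)V$. The claim follows from $\frac{1-4\delta}{1+\delta}\ge1-5\delta$.
\end{proof}

For the upper bound, we first estimate the utility that a $\varphi$-contract can obtain from one group $G$. Define
\[
D(G):=\Big(\sum_{i\in G}\varphi(c_i)\Big)^{1/2}\Big(\sum_{i\in G}\frac{c_i}{\varphi(c_i)}\Big)^{1/2}.
\]
The function $D$ is monotone. Since $D(G)^2=\sum_{i,j\in G}x_ix_j\psi(c_i)/\psi(c_j)$, a group of distortion at most $R$ has $D(G)^2\le R\,x(G)^2$.

\begin{lemma}\label{lem:group}
For every $G\subseteq N$, we have $\sqrt{f(G)}\le\sqrt{\OPT_\varphi}+D(G)$.
\end{lemma}

\begin{proof}
We may assume $D(G)<\sqrt{f(G)}$. Put $t=D(G)/\sqrt{f(G)}\in(0,1)$ and $w=t/\sum_{i\in G}\varphi(c_i)$. Let $S\subseteq G$ maximize $f(S)-\sum_{i\in S}\frac{c_i}{w\varphi(c_i)}$. Every $i\in S$ has $m_i(S)\ge\frac{c_i}{w\varphi(c_i)}$. So the rate $w$ gives a $\varphi$-contract with team $S$, whose total payment is at most $t$. Comparing $S$ with $G$ gives $f(S)\ge f(G)-D(G)^2/t=(1-t)f(G)$. Hence $\OPT_\varphi\ge(1-t)^2f(G)$.
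\end{proof}

We next cut a good team into groups for which the terms $D(G)$ are negligible. Let $s^2:=\max_S\Psi(S)$ with $s\geq0$. For XOS $f$, \eqref{eq:psi} gives $\OPT\le s^2\le1$.

\begin{lemma}\label{lem:ub}
Let $f$ be XOS, $R\ge1$ and $M>4R$. Call agent $i$ \emph{light} if $x_i\le s/M$. Suppose the light agents can be partitioned into $B$ classes of distortion at most $R$ and a set $Z$ with $D(Z)\le s/M$. Then
\[
\OPT\le\frac{B+2M+2}{\big(1-2\sqrt{R/M}\big)^2}\,\OPT_\varphi .
\]
\end{lemma}

\begin{proof}
Let $T$ maximize $\Psi$, let $b\in T$ have the largest cost, and put $T'=T\setminus\{b\}$. We first bound $x(T')$. Split $T$ into $T_1$ and $T_2$ by adding agents one at a time to the side with the smaller $x$-value. The two sides differ by at most $x_b$, so each has $x$-value at least $x(T')/2$. By subadditivity,
\[
s^2=\Psi(T)\le\Psi(T_1)+\Psi(T_2)-2x(T_1)x(T_2)\le2s^2-x(T')^2/2.
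\]
Thus $x(T')\le\sqrt2\,s$.

Now partition $T$. Agent $b$ and the agents of $T'$ that are not light become singletons. The set $Z\cap T'$ is one group. Within each class, pack the members of $T'$ greedily into groups with $x(G)\le2s/M$, so that all but at most one of them have $x(G)>s/M$. At most $\sqrt2M$ disjoint subsets of $T'$ have $x$-value above $s/M$. Hence there are at most $K:=B+2M+2$ singletons and groups in total. Moreover,
\[
\sum_{\text{groups }G}D(G)^2\le R\cdot\frac{2s}M\cdot\sqrt2\,s+\frac{s^2}{M^2}\le\frac{4Rs^2}M .
\]

Let $U=\OPT_\varphi$. By subadditivity and $x(T)^2\ge\sum_{i\in T}c_i$,
\[
s^2\le\sum_{\text{singletons }i}\big(f(\{i\})-c_i\big)+\sum_{\text{groups }G}f(G).
\]
Each term of the first sum is at most $U$ by \eqref{eq:single}. Each term of the second is at most $(\sqrt U+D(G))^2$ by Lemma~\ref{lem:group}. The triangle inequality for the Euclidean norm gives $s\le\sqrt{KU}+2s\sqrt{R/M}$. Rearranging and using $\OPT\le s^2$ completes the proof.
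\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Clearly (i) implies (ii). If (iii) fails, then $\ln\psi$ is unbounded on every interval $(0,c_0]$. For every $k$, we can therefore find costs as in Lemma~\ref{lem:lb} with $\Lambda=100k$. They give a ratio of at least $k/2$, so (ii) fails.

If (iii) holds, then $\psi$ varies by a factor of at most some $R$ on some interval $(0,c_0]$. Take $M=\max\{16R,c_0^{-1/2}\}$. As $s\le1$, every light agent has cost at most $c_0$. Lemma~\ref{lem:ub} with $B=1$ and $Z=\emptyset$ gives $\OPT\le4(2M+3)\OPT_\varphi$. Since $\OPT_\varphi\le\OPT_{\varphi,\beta}$, (i) holds.
\end{proof}

Theorem~\ref{thm:power} follows mainly by choosing the parameters in Lemmas~\ref{lem:lb} and~\ref{lem:ub}. We give the details in Appendix~\ref{app:power}.

\section{Conclusion}

For XOS rewards, the unbounded price of non-discrimination comes from paying unequal work equally. Equal pay for equal work costs at most a factor of $2$, and the single scale $\sqrt c$ achieves this bound on all instances. A scale with bounded price must agree with $\sqrt c$, up to constant factors, at small costs.

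Our constants are tight for submodular rewards without layoffs and for XOS rewards with vanishing payments. With neither restriction, we have not determined the exact price of $\sqrt c$. It lies in $[1.22,\frac43]$ for submodular rewards and in $[\ln4,2]$ for XOS rewards. Another open direction is to allow several actions per agent, in which case the amount of work itself depends on the contract.

\appendix
\section*{Appendix}

\section{Missing Proofs from Section~\ref{sec:xos}}\label{app:xos}

In both constructions below, all costs are identical, so equal pay for equal work means that all team members are paid the same. We allow $f$ to exceed $1$. Dividing $f$ and the costs by $f(N)$ restores the normalization and changes neither payments nor utility ratios.

\begin{proof}[Proof of Theorem~\ref{thm:xos}(c)]
Let $H(y)=y-1-\ln y$, which is convex and strictly increasing on $[1,2]$. Let $\sigma=2H(2)=2-\ln4\in(\frac12,1)$. Every agent has cost $c=\sigma/n^2$. Define $1=h_0<h_1<\dots<h_n=2$ by
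\[
H(h_k)=ck^2/2 .
\]
We use three properties of this sequence.
\begin{enumerate}
\item The ratio $h_k/k$ is nonincreasing in $k\geq1$. Indeed, $(k/h_k)^2=\frac2cH(h_k)/h_k^2$, and $H(y)/y^2$ has derivative $(2\ln y-y+1)/y^3\ge0$ on $[1,2]$.
\item Since $H'(2)=\frac12$, we have $h_{n-j}=2-2\sigma j/n+O(n^{-2})$ for $j=1,2$. Hence $h_{n-2}<2-\frac2n<h_{n-1}$ for large $n$.
\item Since $H^{-1}$ is uniformly continuous on $[0,\sigma/2]$ and $H(h_k)-H(h_{k-1})\le\sigma/n$, we have $\max_kh_k/h_{k-1}=1+o(1)$.
\end{enumerate}

Let $N=\{1,\dots,n\}$ with $n$ large, and define
\[
f(S)=\begin{cases}
0&\text{if }S=\emptyset,\\
2-\frac2n&\text{if }S=N\setminus\{i\}\text{ for some }i\ne1,\\
h_{|S|}&\text{otherwise.}
\end{cases}
\]
By property 2, $f$ is monotone. On sets of size $n-1$, the average $f(S)/|S|$ lies between $h_n/n$ and $h_{n-1}/(n-1)$. With property 1, this shows that the average does not increase when a nonempty set is enlarged. For nonempty $S$, the additive function $a_S(T)=|T\cap S|f(S)/|S|$ therefore satisfies $a_S(T)\le f(T\cap S)\le f(T)$, with equality at $T=S$. So $f$ is XOS.

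Consider an equal-pay contract whose team has size $k\ge2$. Some member has marginal contribution at most $h_k-h_{k-1}$: every member does if $k<n$, and agent $1$ does if $k=n$. By convexity,
\[
(h_k-h_{k-1})\Big(1-\frac1{h_{k-1}}\Big)\le H(h_k)-H(h_{k-1})\le ck .
\]
The total payment is thus at least $ck/(h_k-h_{k-1})\ge1-1/h_{k-1}$, and the utility is at most $h_k/h_{k-1}$. For $k=1$, the utility is at most $h_1=h_1/h_0$. By property 3, every equal-pay contract has utility at most $1+o(1)$.

In a team $S\ne N$, all members have the same marginal contribution, so also $g(S)\le1+o(1)$. In the team $N$, each agent $i\ne1$ requires the payment $\sigma/(2n)$, and agent $1$ requires $c/(h_n-h_{n-1})=O(1/n)$. Hence
\[
g(N)=2\Big(1-\frac\sigma2\Big)+O(1/n)=\ln4+O(1/n).
\]
For large $n$, the team $N$ is therefore optimal, and the claim follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:subadd}]
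Let $N=A\cup C$, where $A$ and $C$ are disjoint, $|A|=k^2$ and $|C|=k$. Every agent has cost $\frac1{4k}$. Set $f(\emptyset)=0$. For nonempty $S$, set $f(S)=k+|S|+|S\cap C|$ if $A\subseteq S$, and $f(S)=k+|S|$ otherwise. This function is monotone. It is subadditive because $f(S)+f(T)\ge2k+|S\cup T|\ge f(S\cup T)$ for nonempty $S$ and $T$.

In the team $N$, members of $A$ have marginal contribution $k+1$, and members of $C$ have marginal contribution $2$. The total required payment is less than $\frac14+\frac18$, so $\OPT\ge5k^2/8$. On the other hand, every team of size at least two has a member with marginal contribution at most $2$. An equal-pay contract must then pay each member at least $\frac1{8k}$. Any profitable team thus has fewer than $8k$ members and reward at most $10k$. The ratio is at least $k/16=\Omega(\sqrt n)$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:other}}\label{app:power}

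\begin{proof}[Proof of Theorem~\ref{thm:power}]
We prove the upper bounds for XOS rewards and the lower bounds for additive rewards. Let $\gamma=|1-2\theta|>0$, and note that $\psi(c)=(\sqrt c)^{2\theta-1}$.

\emph{Upper bound for $\theta\in[0,1]$.} For large $n$, apply Lemma~\ref{lem:ub} with
\[
M=\frac{\ln n}{(\ln\ln n)^2},\qquad R=\frac M{\ln\ln n},\qquad Z=\Big\{i:x_i\le\frac s{nM}\Big\}.
\]
Both $\theta$ and $1-\theta$ are nonnegative, so $D(Z)^2=\sum_{i,j\in Z}c_i^\theta c_j^{1-\theta}\le s^2/M^2$. The other light agents have $x_i\in(\frac s{nM},\frac sM]$, and hence distortion at most $n^\gamma$. They can be split into $B=\lceil\gamma\ln n/\ln R\rceil$ classes of distortion at most $R$. Now $\ln R=(1-o(1))\ln\ln n$, $M=o(B)$ and $R/M\to0$. So the lemma gives the bound $(\gamma+o(1))\ln n/\ln\ln n$.

\emph{Lower bound for $\theta\in[0,1]$.} Apply Lemma~\ref{lem:lb} with $\beta=1$,
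\[
\Lambda=\ln n,\qquad k=\Big\lfloor\frac{\gamma\ln(n/(2\ln n))}{\ln\ln n}\Big\rfloor .
\]
Let the numbers $\sqrt{d_l}$ form a geometric progression with ratio $\Lambda^{1/\gamma}$ and largest term $(k\Lambda)^{-1/2}$, indexed in increasing order of $\psi$. For large $n$, the instance has at most $2k\Lambda^{k/\gamma}\le n$ agents. Since $k/\Lambda\to0$, its ratio is at least $(1-o(1))k=(\gamma-o(1))\ln n/\ln\ln n$.

\emph{The case $\theta\notin[0,1]$.} By \eqref{eq:psi}, subadditivity and \eqref{eq:single},
\[
\OPT\le\Psi(S^*)\le\sum_{i\in S^*}\big(f(\{i\})-c_i\big)\le n\,\OPT_\varphi .
\]
For the lower bound, fix $\epsilon\in(0,1)$ and take $n$ additive agents, each of value $1/n$ and cost at most $\epsilon/n^2$. Then $\OPT\ge1-\epsilon$. A $\varphi$-contract that hires $i$ has rate at least $nc_i^{1-\theta}$. If it hires both $i$ and $j$, one of its payments is therefore at least
\[
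n\max\{c_i^{1-\theta}c_j^\theta,\ c_i^\theta c_j^{1-\theta}\}.
\]
One of the exponents $\theta$ and $1-\theta$ is negative, so this quantity tends to infinity as $c_j\to0$ with $c_i$ fixed. We can thus choose the costs one at a time so that it exceeds $1$ for every pair. Only single agents are then profitable, and $\OPT_\varphi\le1/n$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
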